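# The Learnability of Scoring Rules: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Procaccia, Zohar, Peleg and Rosenschein proved that scoring rules can be learned efficiently in the PAC model. We give a short proof of their theorem. Following an idea of Chow from threshold logic, we show that a scoring rule is determined by $m$ integers, where $m$ is the number of alternatives: the number of times, over all elections, that its winner is ranked first, second, and so on. This takes only the addition of inequalities, and it leaves few enough rules for a union bound. The proof needs no combinatorial dimension, hyperplane arrangement or compression scheme. The only result it imports is that linear programs can be solved in polynomial time.

**keywords:** Computational social choice, PAC learning, Chow parameters

## 1 Introduction

A voting rule receives the rankings of $m$ alternatives submitted by $n$ voters, and names a winner. This paper concerns the problem of recovering such a rule from elections whose winners are known.

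**Scoring Rules.** A scoring rule is given by real numbers $\alpha_1\ge\cdots\ge\alpha_m\ge 0$. An alternative collects $\alpha_l$ points for every ballot on which it appears in place $l$, and the highest total wins. Plurality, Borda and Veto are the familiar examples.

**Motivation and Setting.** Procaccia, Zohar, Peleg and Rosenschein [10] proposed learning as a way to design voting rules. Elections are drawn from an unknown distribution and labeled by an unknown scoring rule. The learner must output a scoring rule that is likely to pick the same winner in a fresh election. The main theorem of [10] says that polynomially many examples and polynomial time suffice.

Fitting a rule to the examples is a linear program. The substance of the theorem is that the fitted rule also does well on unseen elections, and this is the part that we simplify.

**Our results.** We prove the theorem of [10] in full, for arbitrary real parameters, arbitrary distributions, and the original tie-breaking.

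**Theorem 3.1.** *Scoring rules with $n$ voters and $m$ alternatives form an efficiently PAC-learnable class, for every $n$ and $m$.*

The proof rests on one observation: distinct scoring rules differ in how often their winners occupy the $m$ places. As in [10], the guarantee applies to every rule that fits the examples, and no more examples are needed than there.

Two supplements follow the proof and are not used in it. First, the generalized dimension of scoring rules, which [10] placed between $m-3$ and $m$, is exactly $m-2$ when $n\ge3$. Second, our count gives the inapproximability result of [10] for scoring rules in a few lines.

**Related Work.** We know of three earlier routes to a polynomial sample bound.

The first goes through a dimension. Procaccia et al. [10] bound the size of shattered sets by a linear dependence argument. They then invoke a theorem of Natarajan [8], which rests on a multiclass version of Sauer's lemma followed by a union bound. Caragiannis and Fehrs [3] and Xia [12] also use dimensions, for multiwinner rules. Xia's framework includes scoring rules that return all tied winners.

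The second counts rules geometrically and applies the union bound known as Occam's razor [2]. A suitable count appears, for another purpose, in [10, Lemma 5.5]. It uses a bound on the number of cells of a hyperplane arrangement, with a separate argument for points on cell boundaries. One can instead count vertices of the polyhedra of feasible parameters, in the manner of the classical bound on the weights of threshold functions [7].

The third is sample compression. Daniely and Shalev-Shwartz [5] learn multiclass linear predictors by finding the point of least norm in a convex hull, representing it by a few examples, and applying a compression theorem. Balcan et al. [1] identify this learner with the support vector machine. Ties produce an abstention in [5] and are assumed away in [1].

Each route places a geometric or combinatorial theorem in front of a union bound. We keep the union bound and the linear program of [10], and replace that theorem by a sum of inequalities. The idea comes from Chow [4], who showed that a Boolean threshold function is determined by the number and the sum of the points it accepts (see also [9]). This is a well-known way of counting threshold functions. Adding two optimality conditions, as we do in Lemma 3.2, is likewise standard in mechanism design (see, e.g., [11]). Our contribution is to combine the two for rules with many outcomes and with ties. We are not aware of an earlier proof of Theorem 3.1 along these lines.

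**Structure of the Paper.** Section 2 fixes the learning model. Section 3.1 contains the entire proof of the main theorem. Sections 3.2 and 4 contain the supplements, and Section 5 discusses the limits of the method.

## 2 Preliminaries

Let $\mathcal F$ be a class of functions from a finite set $Z$ to a finite set $Y$. A learner receives examples $(z_k,f^*(z_k))$, where the *target* $f^*\in\mathcal F$ is unknown and the points $z_k$ are drawn independently from an unknown distribution $D$. A function is *consistent* if it agrees with all the examples. The *error* of $f$ is
$$\mathrm{err}(f)=\Pr_{z\sim D}[f(z)\ne f^*(z)].$$

**Definition 2.1.** [8] The class $\mathcal F$ is *efficiently PAC-learnable* if some algorithm does the following for every $f^*\in\mathcal F$ and every $D$. Given $\epsilon,\delta\in(0,1)$, it draws examples and returns $f\in\mathcal F$ such that $\mathrm{err}(f)\le\epsilon$ with probability at least $1-\delta$. Its sample size and running time are polynomial in $1/\epsilon$, $1/\delta$, and the representation sizes of the target, a point and a label.

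Our bounds will not depend on the representation of the target. We use one external result, which [10] also uses, and only to bound the running time.

**Theorem 2.2.** [6] *There is an algorithm that, given a finite system of weak linear inequalities with integer coefficients, finds a rational solution or correctly reports that there is no real solution, in time polynomial in the binary length of the system.*

## 3 Learnability of Scoring Rules

Let $A=\{x_1,\dots,x_m\}$ be the set of alternatives. We assume $m\ge2$, since otherwise there is nothing to learn. A *profile* $P$ is a list of $n$ rankings of $A$, so there are $M=(m!)^n$ profiles. A *voting rule* maps profiles to alternatives.

For $a\in A$, let $\vec\pi_a(P)\in\{0,\dots,n\}^m$ be the vector whose $l$'th coordinate counts the voters who put $a$ in place $l$. Given $\vec\alpha\in\mathbb R^m$ with $\alpha_1\ge\cdots\ge\alpha_m\ge0$, the scoring rule $f_{\vec\alpha}$ elects an alternative with the highest score $\vec\alpha\cdot\vec\pi_a(P)$. We write $\mathcal S^n_m$ for the set of all the functions $f_{\vec\alpha}$.

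Ties are resolved as in [10]. The alternative with the lexicographically larger vector $\vec\pi_a(P)$ has *priority*, and between equal vectors the smaller index has priority. Thus $f_{\vec\alpha}(P)=a$ if and only if, for every $b\neq a$,
$$\vec\alpha\cdot\big(\vec\pi_a(P)-\vec\pi_b(P)\big)\ge0,\quad\text{strictly if $b$ has priority over $a$ in $P$.}\tag{1}$$
The proof of the main theorem uses only that priority is an efficiently computable linear order that does not depend on $\vec\alpha$.

### 3.1 Efficient Learnability of $\mathcal S^n_m$

**Theorem 3.1.** *The class $\mathcal S^n_m$ is efficiently PAC-learnable, for every $n$ and $m$.*

We first compare two rules on one profile, and then sum over all profiles.

**Lemma 3.2.** *If $f_{\vec\alpha}(P)=a$ and $f_{\vec\beta}(P)=b\ne a$, then $(\vec\alpha-\vec\beta)\cdot(\vec\pi_a(P)-\vec\pi_b(P))>0$.*

*Proof.* By (1),
$$\vec\alpha\cdot(\vec\pi_a(P)-\vec\pi_b(P))\ge0\qquad\text{and}\qquad\vec\beta\cdot(\vec\pi_b(P)-\vec\pi_a(P))\ge0.$$
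One of $a,b$ has priority over the other, so one of these inequalities is strict. Add them. □

**Lemma 3.3.** $|\mathcal S^n_m|\le(nM+1)^m$.

*Proof.* Define the *tally* of a rule $f$ as the following sum over all profiles:
$$\vec c(f)=\sum_P\vec\pi_{f(P)}(P)\ \in\ \{0,\dots,nM\}^m.$$
Suppose $f_{\vec\alpha}\ne f_{\vec\beta}$. Profiles on which the two rules agree contribute equally to both tallies. Summing Lemma 3.2 over the remaining profiles gives
$$(\vec\alpha-\vec\beta)\cdot\big(\vec c(f_{\vec\alpha})-\vec c(f_{\vec\beta})\big)>0.$$
Hence distinct scoring rules have distinct tallies. □

*Proof of Theorem 3.1.* The learner draws examples $(P_1,a_1),\dots,(P_s,a_s)$, where
$$s=\left\lceil\frac1\epsilon\Big(m\ln(nM+1)+\ln\frac1\delta\Big)\right\rceil=O\!\left(\frac{nm^2\log m+\log(1/\delta)}{\epsilon}\right).$$
It returns $f_{\vec\alpha}$ for any $\vec\alpha$ that satisfies $\alpha_1\ge\cdots\ge\alpha_m\ge0$ and, for all $k$ and all $b\ne a_k$,
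$$\vec\alpha\cdot\big(\vec\pi_{a_k}(P_k)-\vec\pi_b(P_k)\big)\ \ge\ \begin{cases}1&\text{if $b$ has priority over $a_k$ in $P_k$,}\\0&\text{otherwise.}\end{cases}$$

By (1), a large enough multiple of the target's parameter vector solves this finite system, and every solution defines a consistent rule. The system has $m$ variables, $m+s(m-1)$ inequalities, and integer coefficients of absolute value at most $n$. So Theorem 2.2 finds a solution in polynomial time.

A fixed rule with error above $\epsilon$ is consistent with probability at most $(1-\epsilon)^s\le e^{-\epsilon s}$. By Lemma 3.3, the probability that some scoring rule with error above $\epsilon$ is consistent is at most $(nM+1)^me^{-\epsilon s}\le\delta$. □

This completes the proof of the main theorem. The next two remarks compare its bounds with those of [10].

**Remark 3.4.** The proof in [10] uses $\frac1\epsilon\big((\sigma_1+\sigma_2+3)\,m\ln2+\ln\frac1\delta\big)$ examples, where $\sigma_1\ge\log_2M$ and $\sigma_2$ are the bit lengths of a profile and an alternative. By symmetry, all voters contribute equally to the tally of a scoring rule, so its coordinates are multiples of $n$. We may therefore replace $nM+1$ by $M+1\le2^{\sigma_1+1}$ in Lemma 3.3 and in $s$. The resulting sample size is no larger than theirs.

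**Remark 3.5.** Chow's argument also recovers the sharper count $2^{O(m^2\log(n+1))}$ from the proof of [10, Lemma 5.5]. Let $B=\{-n,\dots,n\}^m$ and $\vec t(\vec\alpha)=\sum_{\vec v\in B}\mathrm{sgn}(\vec\alpha\cdot\vec v)\,\vec v$, with $\mathrm{sgn}(0)=0$. Then
$$(\vec\alpha-\vec\beta)\cdot\big(\vec t(\vec\alpha)-\vec t(\vec\beta)\big)=\sum_{\vec v\in B}(\vec\alpha\cdot\vec v-\vec\beta\cdot\vec v)\big(\mathrm{sgn}(\vec\alpha\cdot\vec v)-\mathrm{sgn}(\vec\beta\cdot\vec v)\big).$$
The right side is positive unless all the signs agree, in which case $f_{\vec\alpha}=f_{\vec\beta}$ by (1). So $\vec t(\vec\alpha)$ determines $f_{\vec\alpha}$. Its coordinates are integers of absolute value at most $n|B|$, whence $|\mathcal S^n_m|\le(2n+1)^{m(m+1)}$.

### 3.2 The Generalized Dimension of $\mathcal S^n_m$

The original proof also yields a bound on the generalized dimension. Lemma 3.2 recovers this bound and sharpens it.

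**Definition 3.6.** [8] A set $S$ of profiles is *shattered* if there are $f,g\in\mathcal S^n_m$ that differ everywhere on $S$, such that for each $T\subseteq S$ some rule in $\mathcal S^n_m$ equals $f$ on $T$ and $g$ on $S\setminus T$. The *generalized dimension* $D_G(\mathcal S^n_m)$ is the largest size of a shattered set.

**Theorem 3.7.** *$D_G(\mathcal S^n_m)\le m-2$, with equality whenever $n\ge3$.*

Both halves of the proof refine the corresponding arguments of [10]. For rules that return all tied winners, with no bound on the number of voters, Xia [12, Table 1] gives the bounds $m-2$ and $m-1$.

*Proof.* Every scoring rule has a parameter vector with $\alpha_1>\alpha_m$. Indeed, a constant vector always elects the alternative of highest priority, and so does the vector $\alpha_l=(n+1)^{m-l}$.

Let $f,g$ witness that $\{P_1,\dots,P_d\}$ is shattered, and put $\vec u_k=\vec\pi_{f(P_k)}(P_k)-\vec\pi_{g(P_k)}(P_k)$. These vectors lie in the $(m-1)$-dimensional space $H$ of vectors whose coordinates sum to zero. Consider $\vec u=\sum_k\lambda_k\vec u_k$, with the $\lambda_k$ not all zero. Choose $f_{\vec\alpha}$ to follow $f$ on the profiles with $\lambda_k>0$ and $g$ on the others. Choose $f_{\vec\beta}$, with $\beta_1>\beta_m$, to do the opposite.

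Lemma 3.2 gives $(\vec\alpha-\vec\beta)\cdot\vec u>0$, so $\vec u\ne\vec 0$. Condition (1) gives $\vec\beta\cdot\vec u\le0$, so $\vec u\neq\langle1,0,\dots,0,-1\rangle$. Thus the $\vec u_k$ are linearly independent and span a proper subspace of $H$, and $d\le m-2$.

For the lower bound we may assume $m\ge3$. For $l=2,\dots,m-1$, define a profile $Q_l$ as follows.

- Voters $1,\dots,n-2$ submit the ranking $x_1,x_2,x_3,\dots,x_m$.
- Voter $n-1$ submits the ranking $x_1,x_2,x_m,\dots,x_3$.
- Voter $n$ puts $x_2$ in place $l$ and $x_1$ in place $l+1$, and fills the other places arbitrarily.

Let $\eta=1/(2m)$. Set $\alpha_m=0$ and $\alpha_1-\alpha_2=1/(n-1)$, and choose each remaining gap $\alpha_l-\alpha_{l+1}$ freely from $\{1-\eta,1+\eta\}$. For $j\ge3$, voters $n-2$ and $n-1$ together give $x_j$
$$\alpha_j+\alpha_{m+3-j}\le(1+\eta)(m-3)<(1-\eta)(m-2)<\alpha_1$$
points. So $x_j$ scores less than $(n-1)\alpha_1$, and hence less than $x_1$. In $Q_l$, the score of $x_1$ minus that of $x_2$ is $1-(\alpha_l-\alpha_{l+1})$. Therefore $x_1$ wins $Q_l$ if the $l$'th gap is $1-\eta$, and $x_2$ wins if it is $1+\eta$. The $m-2$ profiles $Q_l$ are shattered. □

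## 4 On Targets That Are Not Scoring Rules

Procaccia et al. also show that a family of exponentially many rules fails to approximate almost every voting rule [10, Theorem 5.3], and that scoring rules form such a family. Lemma 3.3 supplies the second fact. For completeness we prove the first, by putting their counting argument in probabilistic form.

**Theorem 4.1.** *Let $\mathcal R$ be a family of voting rules. The fraction of all voting rules that agree with some member of $\mathcal R$ on at least half of the profiles is at most $|\mathcal R|\,(4/m)^{M/2}$.*

*Proof.* Choose the winner of each profile independently and uniformly. The resulting rule agrees with a given member of $\mathcal R$ on a given set of at least $M/2$ profiles with probability at most $m^{-M/2}$. There are at most $|\mathcal R|\,2^M$ choices of the member and the set. □

Since $M\ge2^{n(m-1)}$, we obtain the following.

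**Corollary 4.2.** *Let $\delta>0$, and let $\mathcal R^n_m$ be families of voting rules with $|\mathcal R^n_m|\le 2^{p(n,m)}$ for a polynomial $p$. When $n$ and $m$ are large enough, all but a $\delta$-fraction of the voting rules agree with each member of $\mathcal R^n_m$ on fewer than half of the profiles. By Lemma 3.3, this applies to $\mathcal S^n_m$.*

## 5 Discussion

The learnability of scoring rules comes down to two features: the winner maximizes a linear function of $m$ bounded integer counts, and the tie-breaking order does not depend on that function. Together they imply that a rule is identified by $m$ integers of polynomial length. The learner never computes these integers, as they serve only to count the rules.

**Limitations of the approach.** Our sample size depends on the number of voters, as does that of [10], although Remark 3.5 makes the dependence logarithmic. Dimension and compression methods can give bounds free of $n$, at the price of heavier tools (see [5]). Our count also relies on integrality, so it does not extend directly to elections in which voters carry arbitrary real weights.

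**Future work.** Threshold functions can be approximately reconstructed from their Chow parameters [9]. It would be interesting to know whether a scoring rule can be efficiently approximated from an estimate of its tally. Under the uniform distribution, a learner would then need to see only the place in which one voter ranked each winner.

## References

[1] M.-F. Balcan, A. Daniely, R. Mehta, R. Urner, and V. V. Vazirani. Learning economic parameters from revealed preferences. arXiv:1407.7937, 2014.

[2] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's razor. *Information Processing Letters*, 24(6):377–380, 1987.

[3] I. Caragiannis and K. Fehrs. The complexity of learning approval-based multiwinner voting rules. In *Proceedings of the 36th AAAI Conference on Artificial Intelligence (AAAI)*, 2022. Full version: arXiv:2110.00254.

[4] C. K. Chow. On the characterization of threshold functions. In *Proceedings of the 2nd Annual Symposium on Switching Circuit Theory and Logical Design*, pages 34–38, 1961.

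[5] A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. In *Proceedings of the 27th Conference on Learning Theory (COLT)*, 2014. arXiv:1405.2420.

[6] L. G. Khachiyan. A polynomial algorithm in linear programming. *Soviet Mathematics Doklady*, 20:191–194, 1979. See also A. Schrijver, *Theory of Linear and Integer Programming*, Chapter 13, Wiley, 1986.

[7] S. Muroga, I. Toda, and S. Takasu. Theory of majority decision elements. *Journal of the Franklin Institute*, 271:376–418, 1961.

[8] B. K. Natarajan. *Machine Learning: A Theoretical Approach*. Morgan Kaufmann, 1991.

[9] R. O'Donnell and R. A. Servedio. The Chow parameters problem. *SIAM Journal on Computing*, 40(1):165–199, 2011.

[10] A. D. Procaccia, A. Zohar, Y. Peleg, and J. S. Rosenschein. The learnability of voting rules. *Artificial Intelligence*, 173(12–13):1133–1149, 2009.

[11] J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics*, 16(2):191–200, 1987.

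[12] L. Xia. A linear theory of multi-winner voting. arXiv:2503.03082, 2025.
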